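\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indicator}{\mathbf{1}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\fl}{\textnormal{fl}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\node}{\mathfrak{t}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ens}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\braces}{\lbrace}{\rbrace}
\DeclarePairedDelimiter{\paren}{(}{)}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inprod}{\langle}{\rangle}

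\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Leaf-only averaging without the curse of dimensionality:\\ generalization bounds for decision diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision trees cannot exploit additive structure. Tan, Agarwal and Yu showed that on an additive model with $s$ components, every honest tree has risk of order at least $n^{-2/(s+2)}$. They attributed this to predicting with leaf averages, and proposed hierarchical shrinkage or global pooling as remedies. We show that shrinkage leaves this rate unchanged, whereas a minimal form of pooling removes the obstruction. We keep axis-aligned splits and leaf averages, and only allow branches to merge, so that the tree becomes a \emph{decision diagram}. For every covariate distribution and every bounded regression function, one size-penalized diagram matches, up to logarithmic factors, the best bias-variance trade-off of any weighted ensemble of trees, as long as that trade-off improves no faster than $n^{-2/3}$. The exponent $2/3$ is sharp. The same estimator is nearly minimax for sparse additive models. Down to the same limit, it attains the rates known for deep neural networks on compositions of H\"older functions, including some for which every tree ensemble needs size exponential in the dimension. The proofs rest on a new way of compiling a sequence of ensembles into a single diagram, which reads a successive refinement code from its finest layer to its coarsest.
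\end{abstract}

\section{Introduction}

A regression tree \citep{breiman1984} is built from three design choices. It asks threshold questions about one coordinate at a time, it arranges these questions in a tree, and it predicts the mean response of the training samples that reach the same leaf as the query point. A single tree is usually much less accurate than an ensemble of trees, and it is natural to ask which of the three choices is responsible.

\citet{tan2022} gave the question a precise form. They considered sparse additive models with $s$ nonconstant $C^1$ components, for which the minimax risk is of order $n^{-2/3}$ when the dimension is fixed \citep{raskutti2012}. They proved that an \emph{honest} tree, meaning one whose partition is independent of the sample being averaged, has risk $\Omega(n^{-2/(s+2)})$, even when an oracle chooses the partition. Greedy training therefore cannot be the cause. They placed the cause in the third design choice, which they named \emph{leaf-only averaging}, and argued that it creates an inductive bias against global structure. As ways to remove this bias, they suggested hierarchical shrinkage, global pooling, and hybrids of trees with additive methods.

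Later work pursued the first and last of these ideas. Hierarchical shrinkage pulls each leaf mean toward the means of its ancestors \citep{agarwal2022}, and tree sums add up the predictions of several trees \citep{tan2025}. Both give up leaf-only averaging. In this paper we keep it, and change the second design choice. A \emph{decision diagram} is a decision tree in which a node may have several parents. A prediction still follows one path of axis-aligned splits and still returns one leaf average, but a leaf can now pool samples from distant parts of the covariate space. We determine how much this gains.

\subsection{Main contributions}

We study one estimator $\hat f$: the diagram, with leaf-only averaging, that minimizes training error plus a multiple of its number of nodes. This is the cost-complexity criterion of CART, and it makes no reference to additivity or smoothness. Let $\ens_n(f)$ be the best trade-off between squared approximation error and size divided by $n$ that is available to any weighted ensemble of trees. Our main result (Theorem \ref{thm:main}) is that
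\begin{equation}\label{eq:informal}
\E\risk(\hat f)\;\le\;\textnormal{polylog}(n,d)\cdot\max_{1\le k\le n}\paren*{\frac kn}^{2/3}\ens_k(f)
\end{equation}
for every covariate distribution and every bounded regression function $f$. Thus any rate $n^{-r}$ with $r\le 2/3$ that ensembles achieve in this sense is also achieved by a single diagram. The exponent $2/3$ cannot be increased (Proposition \ref{prop:saturation}).

For sparse additive models, \eqref{eq:informal} gives the rate $sn^{-2/3}$ up to logarithmic factors (Theorem \ref{thm:additive}). We then go beyond what tree ensembles can do. The same estimator attains the rates that \citet{schmidt2020} proved for deep ReLU networks on compositions of H\"older functions, whenever these are no faster than $n^{-2/3}$ (Theorem \ref{thm:deep}). This includes H\"older smoothness of every order up to $d$, although the estimator is piecewise constant. It also includes single-index models in any direction, although all splits are axis-aligned. On the latter, tree ensembles suffer the full curse of dimensionality (Proposition \ref{prop:ridge}).

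Hierarchical shrinkage behaves differently. We show that the lower bound $\Omega(n^{-2/(s+2)})$ persists for honest trees with leaves of at least logarithmic size, even if an oracle who sees both $f$ and the data chooses a separate shrinkage factor at every node (Theorem \ref{thm:shrinkage}). Together, these results refine the explanation of \citet{tan2022}: leaf-only averaging produces a curse of dimensionality only because the branches of a tree cannot merge.

The difficulty lies in the size of the diagram. The level sets of $f$ always form a good partition for averaging, but a generic procedure can learn this partition only if few splits suffice to describe it. The obvious diagram for a sum of trees has size equal to the product of their sizes. Our main tool (Theorem \ref{thm:compile}) replaces this product by a sum, up to logarithmic factors and a weight for each scale of accuracy.

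We do not know how to compute $\hat f$ efficiently. In this respect our guarantees resemble those for empirical risk minimizing networks. The compilation itself takes polynomial time, and it turns an ensemble method of known rate and size into an honest diagram with the same rate (Proposition \ref{prop:honest}).

\subsection{Other related work}

Trees must replicate subtrees in order to represent simple functions \citep{pagallo1990}, and diagrams have often been proposed as a remedy \citep{oliver1993,kohavi1994,shotton2013,florio2023}. \citet{mansour2002} showed that merging nodes greatly speeds up top-down boosting. The closest statistical result is due to \citet{kalai2004}, who learned generalized additive models with a greedy diagram, in polynomial time and at a polynomial rate slower than the minimax one. Forests have also been converted exactly into a single tree or diagram, with exponential size in the worst case \citep{vidal2020,gossen2023}. We know of no earlier minimax theory for diagrams.

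Oracle inequalities for optimal trees appear in \citet{donoho1997}, \citet{chatterjee2021} and \citet{xu2026}. For ensembles, \citet{tan2025} proved oracle upper bounds on additive models, while \citet{ki2026} and \citet{mccartan2026} obtained the rate $n^{-2/3}$, up to logarithms, under mixed smoothness. \citet{mahler2026} proved dimension-dependent lower bounds for averages of ridge fits on randomly grown trees. Our shrinkage bound concerns a single tree, but lets an oracle choose both the tree and the factors. Rates for deep networks on compositional classes are due to \citet{schmidt2020} and \citet{kohler2021}. We credit the borrowed ingredients of our proofs where they are used.

\section{Preliminaries}\label{sec:prelim}

We observe $n$ independent samples $(\bx^{(i)},y^{(i)})$ from the model
\begin{equation}\label{eq:model}
y=f(\bx)+\xi,\qquad \abs{f}\le B,\qquad \E\braces{e^{u\xi}\mid\bx}\le e^{u^2\sigma^2/2}\quad\text{for all }u\in\R,
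\end{equation}
where $B,\sigma>0$ and $\bx$ has an arbitrary distribution $\nu$ on $[0,1]^d$. This allows dependent covariates and Boolean covariates. Put $\kappa\coloneqq B^2+\sigma^2$. We write $\norm{\cdot}$ for the $L^2(\nu)$ norm, $\norm{\cdot}_n$ and $\inprod{\cdot,\cdot}_n$ for the empirical norm and inner product, and $\risk(g)\coloneqq\norm{g-f}^2$ for the risk. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

A \emph{split} is a question of the form ``$x_j\le\theta$?'' or ``$x_j<\theta$?''. A \emph{decision diagram} $G$ is a finite rooted directed acyclic graph in which every node is either a \emph{leaf}, with no outgoing edge, or carries a split and has one outgoing edge for each answer. Every input follows a unique path from the root to a leaf. The \emph{size} $\abs{G}$ is the total number of nodes. A decision tree is a diagram in which every node other than the root has exactly one incoming edge. Labeling the leaves of a diagram with numbers defines a function, which we call a \emph{labeled diagram}.

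An \emph{ensemble} is a finite sum $g=g_1+\cdots+g_K$ of labeled diagrams, and its size is $\abs{g}\coloneqq\sum_k\abs{g_k}$. There is no restriction on $K$ or on the labels. Random forests, boosted trees, tree sums and weighted sums of rules are all examples. The \emph{oracle ensemble risk} at sample size $k$ is
\begin{equation}\label{eq:oracle}
\ens_k(f)\coloneqq\inf_{g}\braces*{\norm{f-g}^2+\frac{\kappa\abs{g}}{k}},
\end{equation}
where $g$ ranges over all ensembles. This is an index of resolvability in the sense of \citet{barron1991}. It charges each node one parameter's worth of variance, as the bias-variance decomposition of \citet{tan2022} does for the leaves of a single tree.

Given $G$, \emph{leaf-only averaging} labels each leaf with the mean response of the samples that reach it, or with zero if there are none. Call the result $\hat f_G$. Let $\hat G$ be any measurable choice of
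\begin{equation}\label{eq:estimator}
\hat G\in\operatorname*{arg\,min}_{\abs{G}\le n}\braces*{\frac1n\sum_{i=1}^n\paren*{y^{(i)}-\hat f_G(\bx^{(i)})}^2+\lambda\abs{G}},\qquad \lambda\coloneqq\frac{80\kappa\log(2nd)}{n}.
\end{equation}
Our estimator $\hat f$ is $\hat f_{\hat G}$ clipped to $[-B,B]$.

\section{A bias-variance bound for decision diagrams}\label{sec:bv}

The first ingredient reduces estimation to approximation.

\begin{proposition}[Bias-variance bound]\label{prop:bv}
Assume the model \eqref{eq:model}. Then
\[
\E\risk(\hat f)+\lambda\E\abs{\hat G}\le 4\inf_g\braces*{\norm{f-g}^2+\lambda\abs{g}},
\]
where $g$ ranges over all labeled diagrams.
\end{proposition}

The proof, in Appendix \ref{app:bv}, is a standard model selection argument \citep{barron1999}. Naming the two children of a node costs only $O(\log n)$ bits, about as much as naming its threshold. A node of a diagram therefore carries the same statistical price as a node of a tree, and all of the gain has to come from approximation.

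\section{A connection of decision diagrams to successive refinement}\label{sec:compile}

Consider approximating $x_1+x_2$ to accuracy $\eps=2^{-m}$. A tree needs order $\eps^{-2}$ leaves. A diagram can instead perform schoolbook addition. The $i$th binary digit of $x_j$ is computed by a tree with $2^i$ leaves. If we add the columns from right to left, then on reaching column $i$ we need to remember only $m-i$ digits of the answer and a carry. This column costs $O(2^{m-i}\cdot2^i)$ nodes, so the whole diagram has size $O(\eps^{-1}\log(1/\eps))$. The expensive questions are asked while there is still little to remember.

\citet{tan2022} viewed a tree as a lossy code. In that language, a sequence of increasingly accurate ensembles is a successive refinement code for $f$ \citep{equitz1991}. We will show that every such code can be decoded in the order just described, starting from its finest layer. We first record how memory translates into size.

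\begin{lemma}[Chaining]\label{lem:chain}
Suppose a procedure starts with a fixed value in a register and runs diagrams $G_1,\ldots,G_K$ on $\bx$ in turn. After running $G_k$, it updates the register as a function of $k$, the old value and the leaf reached. If the register has at most $w_k$ possible values before step $k$, then there is a diagram of size at most $\sum_kw_k\abs{G_k}$ whose leaf determines the final value.
\end{lemma}

\begin{proof}
Make one copy of $G_k$ for each possible value before step $k$. For $k<K$, identify each leaf of each copy with the root of the copy of $G_{k+1}$ that belongs to the updated value.
\end{proof}

Running through an ensemble with an exact running total takes too much memory. The next lemma uses the Chinese remainder theorem to avoid this. The device is the one by which \citet{sinha1997} built nearly linear size branching programs for threshold functions.

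\begin{lemma}[Fractional part of an ensemble]\label{lem:phase}
For every ensemble $g$ of size at most $N$, there is a labeled diagram $\varphi$ of size at most $CN\log^3(2N)$ such that $\textnormal{dist}(\varphi(\bx)-g(\bx),\Z)\le1/16$ for all $\bx$.
\end{lemma}

\begin{proof}
Write $g=\sum_{k=1}^Kg_k$, where $K\le N$. By Chebyshev's estimate for the product of the primes, there are distinct primes $p_1,\ldots,p_J\le C\log(2N)$ whose product $P$ is at least $32N$. In particular $J\le C\log(2N)$. Let $Z\coloneqq\sum_k\lfloor Pg_k\rfloor$, so that $\abs{Z/P-g}\le1/32$. The integers $P/p_j$ have greatest common divisor one, so $1/P=\sum_ja_j/p_j$ for some integers $a_j$. Hence
\[
\frac ZP\equiv\sum_{j=1}^J\frac{\rho_j}{p_j}\pmod 1,\qquad\text{where }\rho_j\coloneqq a_jZ\bmod p_j.
\]
Make $J$ passes through $g_1,\ldots,g_K$. In pass $j$, accumulate $\rho_j$ in a counter modulo $p_j$. At the end of the pass, add $\lfloor Q\rho_j/p_j\rfloor$ to a second counter modulo $Q\coloneqq32J$, and reset the first. Let $\varphi$ be the final value of the second counter divided by $Q$. Modulo one, it is within $J/Q=1/32$ of $Z/P$. By Lemma \ref{lem:chain}, the size is at most $\sum_jQp_jN\le CN\log^3(2N)$.
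\end{proof}

Approximate fractional parts give exact digits, as in the phase estimation procedure of \citet{kitaev1995}. We define the $l$th \emph{signed digit} of an integer $W$ to be $\textnormal{sign}(W)$ times the coefficient of $2^l$ in the binary expansion of $\abs{W}$.

\begin{lemma}[Digits of an ensemble]\label{lem:digits}
Let $Z$ be an ensemble of size at most $N$ with integer labels, let $b\ge1$ be an integer, and let $W(\bx)\in[-2^{b-1},2^{b-1})$ be congruent to $Z(\bx)$ modulo $2^b$. For each $0\le l<b$, the $l$th signed digit of $W$ is a labeled diagram of size at most $CbN\log^3(2N)$.
\end{lemma}

\begin{proof}
Let $z_l\coloneqq\lfloor Z/2^l\rfloor\bmod2$ and $z_{-1}\coloneqq0$. Apply Lemma \ref{lem:phase} to $Z/2^{l+1}$ to get $\varphi_l$. Modulo one, $Z/2^{l+1}$ lies in $z_l/2+z_{l-1}/4+[0,1/4)$, and so
\[
\varphi_l-z_{l-1}/4\in z_l/2+[-1/16,5/16]\pmod1.
\]
The arcs for $z_l=0$ and $z_l=1$ are disjoint. Thus $\varphi_l$ and $z_{l-1}$ determine $z_l$. Chaining $\varphi_0,\ldots,\varphi_l$ with a two-valued register computes $z_l$ with size at most $CbN\log^3(2N)$. The same holds for $-Z$.

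Now $W<0$ exactly when $z_{b-1}=1$. If $W\ge0$, then $\abs{W}=Z\bmod2^b$, and otherwise $\abs{W}=(-Z)\bmod2^b$. A signed digit is therefore a function of three of the bits above, and we chain their diagrams.
\end{proof}

We can now state the compilation theorem. Only the case $t=1$ is needed for \eqref{eq:informal}. Larger $t$ will be used for compositions.

\begin{theorem}[Compiling ensembles into one diagram]\label{thm:compile}
Let $\norm{\cdot}_*$ be the $L^2(\nu)$ norm or the supremum norm. Let $f_1,\ldots,f_t$ take values in $[-B,B]$, let $0<\eps\le B$, and put $m\coloneqq\lceil\log_2(B/\eps)\rceil$. Suppose that for every $1\le a\le t$ and $0\le i\le m$ there is an ensemble $g_{a,i}$ with
\[
\abs{g_{a,i}}\le N_i\qquad\text{and}\qquad\norm{f_a-g_{a,i}}_*\le2^i\eps.
\]
Put $N\coloneqq\max_iN_i$ and $L\coloneqq\log(eNB/\eps)$. Then there is a single diagram of size at most
\begin{equation}\label{eq:size}
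C_tL^{3t+5}\sum_{i=0}^m2^{ti}N_i,
\end{equation}
with labelings $\tilde f_1,\ldots,\tilde f_t$ taking values in $[-B,B]$, such that $\norm{f_a-\tilde f_a}_*\le14\eps$ for every $a$. Here $C_t$ depends only on $t$.
\end{theorem}

\begin{proof}
By scaling, take $B=1$. We describe the computation for one function and drop the index $a$.

\emph{Step 1: the layers of the code.} Let $b\coloneqq\lceil\log_2(4N/\eps)\rceil$ and $u\coloneqq4\cdot2^{-b}$. Then $Nu\le\eps$ and $m+1\le b\le CL$. Round every label in $g_i$ down to a multiple of $u$. The result is $uZ_i$, where $Z_i$ is an ensemble with integer labels, and $\abs{uZ_i-g_i}\le\eps$. Set $Z_{m+1}\coloneqq0$ and $N_{m+1}\coloneqq1$. We have
\begin{equation}\label{eq:Z}
\norm{uZ_i-f}_*\le2^{i+1}\eps,\qquad0\le i\le m+1.
\end{equation}
For $0\le i\le m$, let $W_i\in[-2^{b-1},2^{b-1})$ be congruent to $Z_i-Z_{i+1}$ modulo $2^b$, and let $A_i\coloneqq\abs{W_0}+\cdots+\abs{W_i}$. Since $\abs{W_i}\le\abs{Z_i-Z_{i+1}}$, the bound \eqref{eq:Z} gives $\norm{uW_i}_*\le6\cdot2^i\eps$. Therefore
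\begin{equation}\label{eq:A}
\norm{uA_i}_*\le12\cdot2^i\eps,\qquad\text{while}\qquad\sum_{i=0}^mW_i\equiv Z_0\pmod{2^b}.
\end{equation}

\emph{Step 2: summation with growing precision.} For an integer $z$, let $\fl_k(z)$ keep the sign and the leading $k+1$ binary digits of $z$, and replace the remaining digits by zeros. Then
\[
\abs{\fl_k(z)}\le\abs{z}\qquad\text{and}\qquad\abs{\fl_k(z)-z}\le2^{-k}\abs{z}.
\]
Let $w_{i,l}$ be the $l$th signed digit of $W_i$, and put $k_i\coloneqq i+\lceil2\log_2b\rceil$. Start with $R=0$. In stages $i=0,\ldots,m$, and for $l=0,\ldots,b-1$ within each stage, update
\[
R\leftarrow\fl_{k_i}\paren*{R+2^lw_{i,l}(\bx)}.
\]
We have $\sum_l2^l\abs{w_{i,l}}=\abs{W_i}$, and rounding never increases absolute values. So every number rounded during stage $i$ has absolute value at most $A_i(\bx)$. By \eqref{eq:A}, the final value of $R$ satisfies
\begin{equation}\label{eq:rounding}
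\norm[\Big]{uR-u\sum_iW_i}_*\le\sum_{i=0}^mb\,2^{-k_i}\norm{uA_i}_*\le\frac{12(m+1)\eps}{b}\le12\eps.
\end{equation}
Let $\Lambda$ be the $4$-periodic function equal to $z$ on $[-1,1]$ and to $2-z$ on $[1,3]$, and output $\tilde f\coloneqq\Lambda(uR)$. The map $\Lambda$ is $1$-Lipschitz and $\Lambda(f)=f$. Since $u2^b=4$, we also have $\Lambda(u\sum_iW_i)=\Lambda(uZ_0)$. Thus \eqref{eq:rounding} and \eqref{eq:Z} give $\norm{\tilde f-f}_*\le12\eps+2\eps$.

\emph{Step 3: the size.} During stage $i$ we have $\abs{R}\le(m+1)2^{b-1}<2^{2b}$, and $R$ has at most $k_i+1$ significant digits. It is therefore of the form $\pm z2^j$ with $0\le z<2^{k_i+1}$ and $0\le j<2b$, which leaves at most $16b^32^i$ values. For $t$ functions, keep $t$ such registers, and finish stage $i$ for all of them before starting stage $i+1$. Stage $i$ runs $tb$ diagrams from Lemma \ref{lem:digits}. By Lemma \ref{lem:chain}, it contributes at most
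\[
tb\cdot(16b^32^i)^t\cdot CbL^3(N_i+N_{i+1})
\]
nodes. Summing over $i$ gives \eqref{eq:size}.
\end{proof}

Adding small terms first is a familiar way to control floating point error \citep{higham1993}. Here it keeps the register short while the largest ensembles are being read. Floating point is also what makes the $L^2$ statement possible. A fine layer $W_i$ may be large on a set of small probability, and controlling its relative error handles this without any tail assumption.

The construction uses only the ensembles, the bounds $N_i$, and the numbers $B$ and $\eps$. For fixed $t$, it takes a number of arithmetic operations polynomial in $NB/\eps$. The error analysis uses only the triangle inequality and pointwise comparisons. It therefore remains valid for random ensembles of sizes at most $N_i$, with $\norm{h}_*^2\coloneqq\E\norm{h}^2$.

Combining Theorem \ref{thm:compile} with Proposition \ref{prop:bv} gives our main result.

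\begin{theorem}[One diagram competes with every ensemble]\label{thm:main}
Assume the model \eqref{eq:model}. For all $n$, $d$, $\nu$ and $f$,
\begin{equation}\label{eq:main}
\E\risk(\hat f)+\lambda\E\abs{\hat G}\le C\log^9(2n)\log(2nd)\max_{1\le k\le n}\paren*{\frac kn}^{2/3}\ens_k(f).
\end{equation}
In particular, if $\ens_k(f)\le Ak^{-r}$ for all $k\le n$ and some $0\le r\le2/3$, then the right side is at most $CAn^{-r}\log^9(2n)\log(2nd)$.
\end{theorem}

\begin{proof}
Let $\eps^2$ be twice the maximum in \eqref{eq:main}. Since $\ens_1(f)\ge\kappa$, we have $\eps^2\ge\kappa n^{-2/3}$. It follows that $B/\eps\le n^{1/3}$ and $\lambda\le80\eps^2\log(2nd)$. If $\eps>B$, the claim follows from Proposition \ref{prop:bv} with $g=0$.

Otherwise, let $m\coloneqq\lceil\log_2(B/\eps)\rceil$ and $n_i\coloneqq\lceil8^{-i}n\rceil$. For $0\le i\le m$, choose an ensemble $g_i$ with
\[
\norm{f-g_i}^2+\frac{\kappa\abs{g_i}}{n_i}\le2\ens_{n_i}(f)\le\paren*{\frac n{n_i}}^{2/3}\eps^2.
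\]
Then $\norm{f-g_i}\le2^i\eps$ and $\abs{g_i}\le n_i^{1/3}n^{2/3}\eps^2/\kappa\le n$. Moreover, $2^in_i^{1/3}\le n^{1/3}+2^m\le3n^{1/3}$, so that
\[
2^i\abs{g_i}\le3n\eps^2/\kappa.
\]
Apply Theorem \ref{thm:compile} with $t=1$. Both $L$ and $m+1$ are at most $C\log(2n)$, so we obtain a labeled diagram $g$ with $\norm{f-g}\le14\eps$ and $\abs{g}\le C\log^9(2n)\,n\eps^2/\kappa$. Insert it into Proposition \ref{prop:bv}.
\end{proof}

\section{Results for additive and compositional models}\label{sec:results}

We now apply these tools to specific generative models. The proofs are in Appendix \ref{app:results}. We begin with the models for which trees fail.

\begin{theorem}[Upper bound for sparse additive models]\label{thm:additive}
Assume the model \eqref{eq:model} with $f(\bx)=\sum_{j\in S}\phi_j(x_j)$, where $\abs{S}=s$ and each $\phi_j$ has total variation at most $V$. Then for every $\nu$,
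\[
\E\risk(\hat f)\le C\log^9(2n)\log(2nd)\,\frac{s(V\kappa)^{2/3}+\kappa}{n^{2/3}}.
\]
\end{theorem}

For fixed $V$ and $\kappa$, this is $sn^{-2/3}$ up to logarithms, which is the nonparametric term in the minimax rate of \citet{raskutti2012}. The sample complexity remains polynomial in $s$ if $B$ grows linearly with $s$. For honest trees it is exponential in $s$ \citep{tan2022}.

Sums are only one way of combining simple functions. Say that a function $h$ \emph{has exponent $\gamma$} if there is a constant $A$ such that, for every $0<\eps\le1$, some labeled diagram of size at most $A\eps^{-\gamma}\log^A(e/\eps)$ is uniformly within $\eps$ of $h$. Each coordinate $x_j$ has exponent $1$. Call a function on a cube \emph{$(\beta,K)$-H\"older} if its partial derivatives of order at most $\ell\coloneqq\lceil\beta\rceil-1$ are bounded by $K$, and those of order $\ell$ are $(\beta-\ell)$-H\"older continuous with constant $K$.

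\begin{theorem}[Closure under composition]\label{thm:closure}
Let $h_1,\ldots,h_t$ take values in a closed interval $I\subset[-K,K]$ and have exponent $\gamma\ge1$. Let $\Phi\colon I^t\to\R$ be $(\beta,K)$-H\"older. Then $\Phi(h_1,\ldots,h_t)$ has exponent
\[
\gamma'\coloneqq\max\braces*{\frac t\beta,\ \frac{\gamma}{\beta\wedge1}},
\]
with a constant that depends only on $t,\beta,\gamma,K$ and the constants of the $h_j$.
\end{theorem}

For each $\gamma\ge1$, the functions of exponent $\gamma$ are thus closed under sums and products. For trees, in contrast, the exponents of the summands can add up.

Following \citet{schmidt2020}, let $\mathcal F$ be the class of functions
\[
f=\Phi_q\circ\cdots\circ\Phi_0,\qquad\Phi_i\colon I_i^{d_i}\to I_{i+1}^{d_{i+1}}.
\]
Here $d_0=d$, $d_{q+1}=1$, $I_0=[0,1]$, and the $I_i$ are closed subintervals of $[-K,K]$. Each coordinate of $\Phi_i$ is a $(\beta_i,K)$-H\"older function of $t_i\ge1$ of its arguments. Define
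\[
\gamma^*\coloneqq\max_{0\le i\le q}\frac{t_i}{\beta_i\prod_{l>i}(\beta_l\wedge1)}.
\]

\begin{theorem}[Upper bound for compositional models]\label{thm:deep}
Assume the model \eqref{eq:model} with $f\in\mathcal F$. Then for every $\nu$,
\[
\E\risk(\hat f)\le C\log^C(en)\log(2nd)\,\max\braces*{n^{-2/(2+\gamma^*)},\ n^{-2/3}},
\]
where $C$ depends only on $q$, $K$, $\kappa$ and the $t_i$ and $\beta_i$.
\end{theorem}

Theorem 3 of \citet{schmidt2020} shows that the minimax risk over $\mathcal F$ is at least a constant times $n^{-2/(2+\gamma^*)}$. Its hypotheses are standard Gaussian noise, a covariate density bounded above and away from zero, sufficiently large $K$, and $t_i\le\min(d_0,\ldots,d_{i-1})$ for all $i\ge1$. Under these conditions, $\hat f$ is minimax up to logarithms whenever $\gamma^*\ge1$. It achieves this without knowing the depth, the smoothness or the relevant variables. For example, it has rate $n^{-2\beta/(2\beta+d)}$ on $\beta$-H\"older functions for all $\beta\le d$. In fixed dimension, it has rate $n^{-2/3}$ on sums of boundedly many Lipschitz ridge functions.

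The lower bound of \citet{tan2022} concerns honest trees, whereas $\hat f$ is not honest. The next result shows that honesty is not what separates the two. It also gives an efficient procedure whenever a good ensemble method is available.

\begin{proposition}[Honest diagrams from any ensemble method]\label{prop:honest}
Assume the model \eqref{eq:model}. Suppose that for every $k$, an algorithm maps $k$ samples to an ensemble of size at most $Ak^{1-r}$ and expected risk at most $Ak^{-r}$, where $A$ and $0<r\le2/3$ are known. From $n$ samples, $O(\log n)$ calls to the algorithm and polynomially many further operations, one can build a diagram of size $O(n^{1-r}\log^9n)$ on which leaf-only averaging of $n$ new samples has expected risk $O(n^{-r})$. The constants depend only on $A,r,B,\sigma$.
\end{proposition}

\section{Lower bounds}\label{sec:lower}

We show that shrinkage and ensembling cannot replace merging, and that merging stops helping at $n^{-2/3}$. The proofs are in Appendix \ref{app:lower}.

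Fix a tree, identify each node $\node$ with its rectangle, and let $\bar y_\node$ be the mean response in $\node$. Give each internal node a factor $w_\node\in[0,1]$. If $\bx$ follows the path $\node_0\supset\cdots\supset\node_D$, define
\[
\hat f_w(\bx)\coloneqq\bar y_{\node_0}+\sum_{l=1}^Dw_{\node_{l-1}}\paren*{\bar y_{\node_l}-\bar y_{\node_{l-1}}}.
\]
The hierarchical shrinkage of \citet{agarwal2022} takes $w_\node$ to be an increasing function of the number of samples in $\node$. Pruning and thresholding use factors in $\braces{0,1}$.

\begin{theorem}[Lower bound for hierarchical shrinkage]\label{thm:shrinkage}
Let $f(\bx)=\sum_{j\in S}\phi_j(x_j)$, where $\abs{S}=s\ge1$ and each $\phi_j\in C^1([0,1])$ is nonconstant. Suppose that $\nu$ has a density bounded below by $q_0>0$, and that $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $\bx$. For every fixed tree whose leaves have $\nu$-measure at least $8\log(8n)/n$,
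\[
\E\inf_w\risk(\hat f_w)\ge c\,n^{-2/(s+2)},
\]
where $c>0$ depends only on the $\phi_j$, $q_0$ and $\sigma$.
\end{theorem}

The infimum is inside the expectation, so the bound covers every way of tuning the factors. By conditioning, it applies to trees learned on an independent sample.

Next, Theorem \ref{thm:main} has no converse for ensembles of trees.

\begin{proposition}[Lower bound for tree ensembles on single-index models]\label{prop:ridge}
Let $\nu$ be uniform on $[0,1]^d$. For every $n$, there is a $1$-Lipschitz function $\phi\colon\R\to[-1,1]$ such that $f(\bx)=\phi(x_1+\cdots+x_d)$ satisfies
\[
\norm{f-g}^2+\frac{\abs{g}}n\ge c_d\,n^{-2/(d+2)}
\]
for every ensemble $g$ of trees, where $c_d>0$ depends only on $d$.
\end{proposition}

Theorem \ref{thm:deep} gives the rate $n^{-2/3}$, up to logarithms, uniformly over these functions: take $t_0=\beta_0=d$ and $t_1=\beta_1=1$. Finally, leaf-only averaging does impose one limit, because a model with $M$ leaves makes only $M$ distinct predictions.

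\begin{proposition}[Saturation at $n^{-2/3}$]\label{prop:saturation}
Assume the model \eqref{eq:model} with $B=1$, and consider either of the following cases.
\begin{enumerate}
\item[(i)] The dimension $d$ is fixed, $\nu$ is uniform on $[0,1]^d$, and $f(\bx)=x_1$.
\item[(ii)] $d=\lceil\log_2(6n)\rceil$, $\nu$ is uniform on $\braces{0,1}^d$, and $f(\bx)=\sum_j2^{-j}x_j$.
\end{enumerate}
Every function taking at most $M\le n$ values has risk at least $1/(72M^2)$. Moreover, $\E\risk(\hat f)\ge c\,n^{-2/3}\log^{-22}(2n)$, where $c>0$ depends only on $\sigma$ and, in case (i), on $d$.
\end{proposition}

Case (i) shows that the term $n^{-2/3}$ in Theorem \ref{thm:deep} is necessary. In case (ii), $f$ is a sum of $d$ stumps, so $\ens_k(f)\le3d\kappa/k$. Hence \eqref{eq:main} becomes false if $2/3$ is replaced by any larger exponent.

\section{Discussion}

We have shown that the inductive bias of decision trees against global structure can be removed without changing their splits or their prediction rule. Once branches may merge, a penalty on the number of nodes adapts to sums, products, higher smoothness, oblique directions and compositions. Shrinking toward ancestors does not have this effect. An ancestor of a leaf is a larger rectangle around it, whereas the samples worth pooling lie along a level set of $f$.

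These are statements about rates. The logarithmic factors are large and we have not optimized them, so the bounds do not predict performance at practical sample sizes. The benchmark \eqref{eq:oracle} charges an ensemble for every node, and a heavily regularized ensemble may have smaller risk than this charge suggests. The diagrams in our proofs carry out arithmetic, and we make no claim that they are interpretable.

The main open question is algorithmic. The greedy methods of \citet{mansour2002} and \citet{kalai2004} learn coarse structure first and merge nodes with similar mean responses. Our diagrams read fine structure first, and their early nodes may be almost uninformative about the response. It would be valuable to know whether any efficient procedure that grows a diagram directly can reach the rates proved here.

\appendix

\section{Proof of Proposition \ref{prop:bv}}\label{app:bv}

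Write $\ell\coloneqq\log(2nd)$. On any $2n$ points, splits induce at most $d(2n+1)$ subsets. Consider diagrams with $N\le n$ numbered nodes, the first being the root, whose labels lie in $[-B,B]\cap(B/n)\Z$. Each node can be specified in at most $(2n+1)(1+dN^2)\le e^{3\ell}$ ways. These diagrams therefore have at most $e^{3N\ell}$ distinct restrictions to the points. The same bound holds for the number of partitions of the sample induced by diagrams of size $N$. We will twice use the inequality $\E\max_aX_a\le\log\sum_a\E e^{X_a}$, together with $\sum_{N\ge1}e^{-N\ell}\le1$.

\emph{Step 1: the empirical error.} Fix a labeled diagram $g$. We may assume $\abs{g}\le n$, since otherwise $\lambda\abs{g}\ge B^2+\lambda$ and the zero function does at least as well. Leaf averages minimize the training error on a given diagram, so \eqref{eq:estimator} gives
\begin{equation}\label{eq:basic}
\norm{\hat f_{\hat G}-f}_n^2+\lambda\abs{\hat G}\le\norm{g-f}_n^2+\lambda\abs{g}+2\inprod{\bxi,\hat f_{\hat G}-f}_n-2\inprod{\bxi,g-f}_n.
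\end{equation}
The last term has mean zero. Let $\Pi_G$ be the orthogonal projection in $\R^n$ onto the span of $f$ and the leaf indicators of $G$. Its rank is at most $2\abs{G}$, and
\[
2\inprod{\bxi,\hat f_{\hat G}-f}_n\le\tfrac12\norm{\hat f_{\hat G}-f}_n^2+2\norm{\Pi_{\hat G}\bxi}_n^2.
\]
Condition on the covariates, and let $\bz$ be an independent standard Gaussian vector. By \eqref{eq:model},
\[
\E\exp\paren*{\frac{n\norm{\Pi_G\bxi}_n^2}{4\sigma^2}}=\E\exp\paren*{\frac{\bxi^T\Pi_G\bz}{\sqrt2\,\sigma}}\le\E\exp\paren*{\frac{\bz^T\Pi_G\bz}4}\le2^{\abs{G}}\le e^{\abs{G}\ell}.
\]
The count above gives $\E\max_G\braces{n\norm{\Pi_G\bxi}_n^2/(4\sigma^2)-5\abs{G}\ell}\le0$. Hence $2\E\norm{\Pi_{\hat G}\bxi}_n^2\le\frac\lambda2\E\abs{\hat G}$. Taking expectations in \eqref{eq:basic},
\begin{equation}\label{eq:insample}
\E\norm{\hat f_{\hat G}-f}_n^2+\lambda\E\abs{\hat G}\le2\paren*{\norm{g-f}^2+\lambda\abs{g}}.
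\end{equation}

\emph{Step 2: the population error.} We claim that
\begin{equation}\label{eq:transfer}
\E\sup_h\braces*{\norm{h-f}^2-2\norm{h-f}_n^2-\frac{36B^2\abs{h}\ell}n}\le0,
\end{equation}
where $h$ ranges over diagrams of size at most $n$ with labels in $[-B,B]\cap(B/n)\Z$. By Jensen's inequality, we may replace $\norm{h-f}^2$ by its average over an independent second sample. Let $H_i,H_i'\in[0,4B^2]$ be the values of $(h-f)^2$ at the $i$th points of the two samples. Swapping these points at random replaces $\sum_i(H_i'-2H_i)$ by
\[
X_h\coloneqq\sum_{i=1}^n\braces*{\tfrac32\eta_i(H_i'-H_i)-\tfrac12(H_i'+H_i)},
\]
with independent uniform signs $\eta_i$. Since $(H_i'-H_i)^2\le4B^2(H_i'+H_i)$ and $\cosh z\le e^{z^2/2}$, we have $\E_\eta\exp(X_h/(9B^2))\le1$. The count above gives $\E_\eta\max_h\braces{X_h/(9B^2)-4\abs{h}\ell}\le0$, which proves \eqref{eq:transfer}.

Rounding the labels of $\hat f$ to the grid changes $(\hat f-f)^2$ by at most $4B^2/n$, and clipping does not increase the empirical error. Therefore
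\[
\E\risk(\hat f)\le2\E\norm{\hat f_{\hat G}-f}_n^2+\frac{36B^2\ell\,\E\abs{\hat G}+12B^2}n\le2\E\norm{\hat f_{\hat G}-f}_n^2+\lambda\E\abs{\hat G}.
\]
Add $\lambda\E\abs{\hat G}$ to both sides and apply \eqref{eq:insample}.\qed

\section{Proofs for additive and compositional models}\label{app:results}

\begin{proof}[Proof of Theorem \ref{thm:additive}]
We may assume $V>0$. By the Jordan decomposition, $f$ is a constant plus a signed sum of $2s$ nondecreasing univariate functions $\psi$ with $\psi(0)=0$, whose values at $1$ sum to at most $sV$. Fix $\eta>0$ and replace each $\psi$ by
\[
\eta\lfloor\psi/\eta+U\rfloor=\eta\sum_{l\ge1}\indicator\braces{\psi\ge\eta(l-U)},
\]
using an independent uniform variable $U\in[0,1)$ for each. At every point, the replacement is unbiased and has variance at most $\eta^2/4$. Each nonzero term on the right is a tree with at most three nodes, and the expected number of such terms is $\psi(1)/\eta$. The resulting random ensemble $g$ has $\E\norm{f-g}^2\le s\eta^2/2$ and $\E\abs{g}\le1+3sV/\eta$. Taking $\eta=(V\kappa/k)^{1/3}$ gives
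\[
\ens_k(f)\le4s\paren*{\frac{V\kappa}k}^{2/3}+\frac\kappa k.
\]
Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closure}]
In this proof, $\tilde O$ hides powers of $\log(e/\eps)$ and constants with the dependence allowed in the statement. All errors are uniform. Theorem \ref{thm:compile} has the following consequence.
\begin{quote}
($*$) Suppose each of $p$ bounded functions can be approximated to every accuracy $\eps$ by an ensemble of size $\tilde O(\eps^{-\alpha})$. Then all of them can be approximated to accuracy $\eps$ by labelings of one diagram of size $\tilde O(\eps^{-\max(p,\alpha)})$.
\end{quote}
Indeed, there are logarithmically many terms $2^{pi}(2^i\eps)^{-\alpha}$ in \eqref{eq:size}, and the largest is the first or the last. Since $\gamma'\ge1$, the case $p=1$ of ($*$) shows that it suffices to approximate $\Phi(\bh)$, where $\bh\coloneqq(h_1,\ldots,h_t)$, to accuracy $O(\eps)$ by an \emph{ensemble} of size $\tilde O(\eps^{-\gamma'})$. We do this with local Taylor polynomials, as is usual for neural networks \citep{yarotsky2017}.

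Put $\delta\coloneqq\eps^{1/\beta}$. By ($*$) with $p=t$, followed by clipping to $I$, there is a diagram $G$ whose leaf determines a point $\ba(\bx)\in I^t$ with $\norm{\ba(\bx)-\bh(\bx)}_\infty\le\delta$. Its size is
\[
\tilde O\paren{\eps^{-\max(t,\gamma)/\beta}}=\tilde O(\eps^{-\gamma'}).
\]
Write the Taylor polynomial of $\Phi$ at $\ba$, of degree $\ell=\lceil\beta\rceil-1$, in the monomial basis as $\sum_{\abs{\bk}\le\ell}c_\bk(\ba)\bz^\bk$. Its coefficients are uniformly bounded, and
\begin{equation}\label{eq:taylor}
\Phi(\bh(\bx))=\sum_{\abs{\bk}\le\ell}c_\bk(\ba(\bx))\,\bh(\bx)^\bk+O(\eps).
\end{equation}
Each $c_\bk(\ba(\bx))$ is a labeling of $G$. Each $h_j$ is within $\eps$ of a labeled diagram of size $\tilde O(\eps^{-\gamma})$, and $\gamma\le\gamma'$.

By shifting the labels and expanding them in binary, any bounded labeled diagram is within $\eps$ of a linear combination of $O(\log(e/\eps))$ labelings of the same diagram with values in $\braces{0,1}$. Substitute such combinations for all factors in \eqref{eq:taylor}. This adds $O(\eps)$ to the error. Multiplying out gives a linear combination of $\tilde O(1)$ products, each of at most $\ell+1$ diagrams with labels in $\braces{0,1}$. By Lemma \ref{lem:chain} with a two-valued register, each product is a labeled diagram of size at most twice the sum of the sizes of its factors. The resulting ensemble has size $\tilde O(\eps^{-\gamma'})$.
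\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
Define $\gamma_{-1}\coloneqq0$ and $\gamma_i\coloneqq\max\braces{t_i/\beta_i,\ \gamma_{i-1}/(\beta_i\wedge1)}$, so that $\gamma_q=\gamma^*$. We claim that the coordinates of $\Phi_i\circ\cdots\circ\Phi_0$ have exponent $1\vee\gamma_i$. For $i=-1$ these are the $x_j$, which have exponent $1$. The inductive step is Theorem \ref{thm:closure}, because $1/(\beta_i\wedge1)\le1\vee(t_i/\beta_i)$ implies
\[
\max\braces*{\frac{t_i}{\beta_i},\ \frac{1\vee\gamma_{i-1}}{\beta_i\wedge1}}=1\vee\gamma_i.
\]
So $f$ has exponent $\gamma\coloneqq1\vee\gamma^*$, with a constant that is uniform over $\mathcal F$ and free of the $d_i$. Apply Proposition \ref{prop:bv} to the diagram of accuracy $\eps=n^{-1/(2+\gamma)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:honest}]
Let $\eps\coloneqq A^{1/2}n^{-r/2}$. We may assume that $n$ is large enough that $\eps\le B$. For $0\le i\le\lceil\log_2(B/\eps)\rceil$, run the algorithm on the first $\lceil4^{-i/r}n\rceil$ samples to obtain $g_i$. Then $\E\norm{f-g_i}^2\le4^i\eps^2$. Since $r\le2/3$ and $2^i=O(n^{r/2})$,
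\[
2^i\abs{g_i}\le A\paren*{2^{i-2i(1-r)/r}n^{1-r}+2^i}=O(n^{1-r}).
\]
Theorem \ref{thm:compile}, in the form for random ensembles noted after its proof, gives a labeled diagram $\tilde f$ of size $O(n^{1-r}\log^9n)$ with $\E\norm{f-\tilde f}^2=O(\eps^2)$. Round its labels to multiples of $\eps$ and merge leaves with equal labels. The error remains $O(\eps^2)$, and there are now $M=O(n^{r/2})$ leaves.

Condition on this diagram. Let $\cell$ be the set of inputs that reach a given leaf, let $p\coloneqq\nu(\cell)>0$, and let $N$ be the number of new samples in $\cell$. Given $N\ge1$, the mean squared error on $\cell$ is at most $2\Var\braces{f\mid\cell}+\sigma^2/N$. Given $N=0$, it is at most $B^2$. We have $\E\braces{\indicator\braces{N\ge1}/N}\le2\E\braces{1/(N+1)}\le2/(np)$ and $p(1-p)^n\le1/n$. Summing over the leaves, the expected risk is at most $2\norm{f-\tilde f}^2+2\kappa M/n$. Its expectation is $O(n^{-r})$, because $r/2-1\le-r$.
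\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:shrinkage}]
We expand in the Haar basis of the tree, as in \citet{agarwal2022}, and compare shrinkage with selection, as in \citet{donoho1994}. We then show that the selected terms define a small partition, to which the volume argument of \citet{tan2022} applies.

\emph{Step 1: passing to the empirical norm.} Let $\bar f$ and $\bar f_n$ be the functions equal on each leaf to the population mean and the sample mean of $f$ respectively. Put $\Delta\coloneqq\norm{f-\bar f}$. Every leaf $\cell$ has measure at least $1/n$, so
\[
\E\norm{\bar f_n-\bar f}_n^2\le\frac1n\sum_\cell\Var\braces{f\mid\cell}\le\Delta^2.
\]
By Chernoff's bounds, the fraction of samples in $\cell$ lies outside $[\nu(\cell)/2,2\nu(\cell)]$ with probability at most $2e^{-n\nu(\cell)/8}\le1/(4n)$. There are at most $n$ leaves. So with probability at least $1/2$, the covariates satisfy $\norm{\bar f_n-\bar f}_n^2\le4\Delta^2$, and $\frac12\norm{h}^2\le\norm{h}_n^2\le2\norm{h}^2$ for every $h$ that is constant on leaves. Condition on such covariates.

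Then $\norm{\bar f_n-f}\le3\Delta$. Any $h$ that is constant on leaves has $\norm{h-f}\ge\Delta$, and hence $\norm{h-\bar f_n}\le4\norm{h-f}$. It follows that
\begin{equation}\label{eq:hs}
33\,\risk(h)\ge\Delta^2+\norm{h-\bar f_n}_n^2.
\end{equation}

\emph{Step 2: from shrinkage to selection.} For each internal node $\node$, let $\psi_\node$ be supported on $\node$ and constant on each child, with empirical mean zero and $\norm{\psi_\node}_n=1$. These functions and the constant $1$ form an orthonormal basis, in $\inprod{\cdot,\cdot}_n$, of the functions that are constant on leaves. With $\theta_\node\coloneqq\inprod{f,\psi_\node}_n$ and $\zeta_\node\coloneqq\inprod{\bxi,\psi_\node}_n\sim\mathcal N(0,\sigma^2/n)$, we have
\[
\bar f_n=\inprod{f,1}_n+\sum_\node\theta_\node\psi_\node,\qquad\hat f_w=\bar y_{\node_0}+\sum_\node w_\node(\theta_\node+\zeta_\node)\psi_\node.
\]
Choose the signs of the $\psi_\node$ so that $\theta_\node\ge0$. With probability greater than $1/7$ we have $\zeta_\node\le-\sigma/\sqrt n$. In that case $\theta_\node-w_\node(\theta_\node+\zeta_\node)\ge\theta_\node\wedge(\sigma/\sqrt n)$ for every $w_\node\in[0,1]$. By \eqref{eq:hs},
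\[
\E_{\bxi}\inf_w\risk(\hat f_w)\ge c\paren[\Big]{\Delta^2+\sum_\node\min\braces{\theta_\node^2,\sigma^2/n}}.
\]
Let $\mathcal A\coloneqq\braces{\node\colon\theta_\node^2>\sigma^2/n}$ and $g\coloneqq\inprod{f,1}_n+\sum_{\node\in\mathcal A}\theta_\node\psi_\node$. Since $\norm{f-g}^2\le18\Delta^2+4\sum_{\node\notin\mathcal A}\theta_\node^2$, we get
\begin{equation}\label{eq:selection}
\E_{\bxi}\inf_w\risk(\hat f_w)\ge c\paren*{\norm{f-g}^2+\frac{\abs{\mathcal A}\sigma^2}n}.
\end{equation}

\emph{Step 3: the function $g$ has few pieces.} Let $\mathcal A'$ be the closure of $\mathcal A$ under lowest common ancestors, so that $\abs{\mathcal A'}\le2\abs{\mathcal A}$. Mark the root and the children of all nodes in $\mathcal A'$. For a marked node $\node$, let $\node'$ be the highest node of $\mathcal A'$ at or below $\node$, or the empty set if there is none. It is unique because $\mathcal A'$ is closed. A point lies in $\node\setminus\node'$ exactly when $\node$ is the last marked node on its path. These sets, of which there are at most $4\abs{\mathcal A}+1$, therefore partition the cube. Every node of $\mathcal A$ is a strict ancestor of $\node$, is disjoint from $\node$, or is contained in $\node'$. So $g$ is constant on $\node\setminus\node'$.

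Now fix the coordinates outside $S$. The slice of $\node\setminus\node'$ is a difference of nested rectangles in $[0,1]^S$, and hence a disjoint union of at most $2s$ rectangles. Each slice of $g$ is thus constant on the pieces of a partition into at most $M\coloneqq2s(4\abs{\mathcal A}+1)$ rectangles.

\emph{Step 4: the volume argument.} There are $\beta_0>0$ and a rectangle $\mathcal K\subset[0,1]^S$ of positive volume on which $\abs{\phi_j'}\ge\beta_0$ for all $j\in S$. On a rectangle $Q\subset\mathcal K$ with side lengths $l_j$, every constant $a$ satisfies
\[
\int_Q(f-a)^2\ge\textnormal{vol}(Q)\,\frac{\beta_0^2}{12}\sum_{j\in S}l_j^2\ge\frac{s\beta_0^2}{12}\,\textnormal{vol}(Q)^{1+2/s}.
\]
Intersect the pieces with $\mathcal K$, sum using convexity, and integrate over the remaining coordinates. This gives
\[
\norm{f-g}^2\ge\frac{q_0s\beta_0^2}{12}\,\textnormal{vol}(\mathcal K)^{1+2/s}M^{-2/s}.
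\]
If $\abs{\mathcal A}\le n^{s/(s+2)}$, the first term in \eqref{eq:selection} is at least a constant times $n^{-2/(s+2)}$. Otherwise the second term is.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ridge}]
We use the orthogonal function method of \citet{roth1954}. Let $M\coloneqq\lceil n^{1/(d+2)}\rceil$ and $\phi(z)\coloneqq\cos(2\pi Mz)/(2\pi M)$. Divide $[0,1]^d$ into $M^d$ equal cubes $Q$, and put $\psi_Q(\bx)\coloneqq\indicator\braces{\bx\in Q}\prod_j\cos(2\pi Mx_j)$. Direct integration gives
\[
\int\psi_Q^2=(2M)^{-d},\qquad\int f\psi_Q=\frac{(2M)^{-d}}{2\pi M}.
\]
The integral of $\psi_Q$ over a rectangle factors over the coordinates, and vanishes unless the rectangle has a vertex in the interior of $Q$. An ensemble $g$ of trees is a linear combination of at most $\abs{g}$ indicators of rectangles. So $\int g\psi_Q=0$ for all but at most $2^d\abs{g}$ cubes. If $\abs{g}\le2^{-d-1}M^d$, this holds for at least half of the cubes, and Bessel's inequality gives $\norm{f-g}^2\ge2^{-d-1}(2\pi M)^{-2}$. Otherwise $\abs{g}/n\ge2^{-d-1}M^d/n$. Both quantities are at least $c_dn^{-2/(d+2)}$.
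\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:saturation}]
The variable $f(\bx)$ is uniform on $[0,1]$ in case (i), and uniform on $2^d$ points with spacing $2^{-d}\le1/(6n)$ in case (ii). With $\eta\coloneqq1/(6M)$, both cases give $\nu\braces{\abs{f-a}\le\eta}\le3\eta=1/(2M)$ for every $a\in\R$. A function with at most $M$ values therefore errs by more than $\eta$ with probability at least $1/2$. This proves the first claim.

We have $\ens_k(f)\le C\kappa k^{-2/3}$ in case (i), by the proof of Theorem \ref{thm:additive}, and $\ens_k(f)\le3d\kappa/k$ in case (ii). In both cases, Theorem \ref{thm:main} gives $\E\abs{\hat G}\le Cn^{1/3}\log^{11}(2n)$. By the first claim and Jensen's inequality,
\[
\E\risk(\hat f)\ge\frac1{72\,(\E\abs{\hat G})^2}\ge c\,n^{-2/3}\log^{-22}(2n).\qedhere
\]
\end{proof}

\end{document}
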